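# A Characterization of the Ambiguity Penalties That Preserve Convexity in Partially Observable Failing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which models of ambiguity retain the structure of Bayesian maintenance problems. A decision maker updates a posterior under a nominal model with finitely many states and signals, and discounts at rate $\alpha\in(0,1)$. An adversary distorts the posterior and the law of the next signal, within their supports, and pays a convex penalty for each distortion. The first (positional) penalty is assumed to be law invariant; the second (transitional) penalty is otherwise arbitrary. We determine all pairs of penalties for which the robust value function is convex for every failing system, with any number of states. If transitional ambiguity is present, its penalty must be a multiple of relative entropy plus a remainder, and this remainder and the positional penalty must share an exact budget proportional to $(1-\alpha)/\alpha$. We deduce that (i) every uncertainty-set model of the signal law, apart from the two extreme ones, destroys convexity in some system, and (ii) in the presence of transitional ambiguity, relative entropy is the only $\varphi$-divergence that can be used for either penalty. We also prove that (iii) when both penalties are law invariant, the same criterion decides whether a better sensor is always weakly preferred, and (iv) the stopping region is convex for every system only when ambiguity is absent or total.

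*Keywords:* partially observable systems; robust dynamic programming; relative entropy; convexity; value of information.

## 1. Introduction

The theory of condition-based maintenance relies on three properties of the Bayesian model. The value function is convex in the posterior, a more informative sensor is worth at least as much as a less informative one, and the posteriors that call for maintenance form a convex set. These properties underlie control limit policies, sensor selection, and the standard solution algorithms.

Kim (2016) asked whether such structure survives when the model is distrusted. In his formulation an adversary, nature, distorts the current posterior (*positional ambiguity*) and its next transition (*transitional ambiguity*). He penalized both distortions by relative entropy, preferring this to uncertainty sets because it is better suited to structural analysis. A modeler has many other options, including likelihood balls, interval constraints, conditional value-at-risk, and $\chi^2$ or transport penalties. It is natural to ask whether relative entropy is merely convenient, or whether the structure depends on it.

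We answer this question for finite signal alphabets. We allow every convex transitional penalty $D_T$ and every law-invariant convex positional penalty $D_P$, provided nature cannot produce outcomes of nominal probability zero. To each penalty $D$ we attach a number $m(D)$, its *weight*, which measures what it charges for reweighting hidden scenarios. Relative entropy $\mathcal R$ has weight one. When transitional ambiguity is present, our main theorem states that the robust value function is convex for every failing system if and only if, for some finite $\theta\ge0$ and some penalty $\Delta$,

$$D_T=\theta\mathcal R+\Delta,\qquad m(D_P)+m(\Delta)\le\frac{1-\alpha}{\alpha}\,\theta .$$

Relative entropy does not appear in the hypotheses. It is forced by Bayes' rule. In particular $\theta\mathcal R\le D_T\le(\theta/\alpha)\mathcal R$, so at $\alpha=0.95$ the transitional penalty is within about five percent of a multiple of relative entropy.

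The theorem excludes all nontrivial uncertainty sets for the signal law and, given transitional ambiguity, all $\varphi$-divergences except relative entropy. If $D_T$ is also law invariant, it characterizes the models in which information never hurts. Convexity of the stopping region is more fragile: it holds for every system only with no ambiguity or with total ambiguity.

These results also show that Theorem 3 and Proposition 3 of Kim (2016) do not hold as stated; Remark 2 locates the gap. Our necessity arguments let the number of states vary, and they do not decide the corresponding questions for two-state systems.

Robust dynamic programming with uncertainty sets was developed by Iyengar (2005) and Nilim and El Ghaoui (2005). General penalties correspond to the variational preferences of Maccheroni et al. (2006), and Hansen and Sargent (2007) use separate entropy penalties for beliefs and dynamics. Nested risk measures (Ruszczyński 2010) have been applied to the posterior process by Ahmadi et al. (2019) and Pariente and Indelman (2026). Osogami (2015) and Saghafian (2018) obtain convexity results in a different class of models, in which the posterior is updated under the altered parameters. Our theorems do not concern that class.

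The closest characterizations of entropy that we know are those of Kupper and Schachermayer (2009) and Lacker (2018). They assume law invariance together with an exact identity, namely time consistency or the chain rule. We ask only for convexity, impose no invariance on $D_T$, and obtain a strictly larger class that shrinks to relative entropy as $\alpha\uparrow1$. Lacker also relates joint convexity of a divergence to the behavior of its risk measure under mixtures, and Lemma 1(a) below is a weighted version of that observation.

Attitudes to the timing of information under recursive preferences were studied by Kreps and Porteus (1978), Strzalecki (2013), and Stanca (2023). For smooth Kreps–Porteus preferences, the last two papers give a criterion that compares risk aversion across periods through the discount factor. Discounting plays a similar role here. Our scale of convexity is the $r$-convexity of Avriel (1972), and the way its indices add is familiar from Debreu and Koopmans (1982).

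## 2. The Nominal Model

Let $\mathcal D$ be the set of finitely supported probability vectors on $\mathbb N$. The discount factor $\alpha\in(0,1)$ is fixed. As in Kim (2016), but with finitely many signals, a *failing system* consists of the following data.

- A hidden Markov chain on $\{1,\dots,N\}$ with upper triangular transition matrix $(P_{ij})$ and $P_{ii}<1$ for $i<N$. State $N$ is failure.
- A sensor $f_1,\dots,f_N\in\mathcal D$, where $f_i$ is the law of the signal in state $i$.
- A maintenance payoff $h_1(i)<0$, and an operating profit $h_2(i)$ that is nonincreasing in $i$ with $h_2(1)>0>h_2(N)$.

Let $\mathcal P$ be the simplex of posteriors. Given $\pi\in\mathcal P$, the next state and signal have joint law

$$J_\pi(k,y)=\sum_i\pi_iP_{ik}f_k(y),$$

which is affine in $\pi$. For any such joint law $J$, let $p_J$ be its signal marginal and $J(\cdot\mid y)$ the posterior after signal $y$. In each period the decision maker stops for maintenance or continues. The nominal value function solves

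$$V(\pi)=\max\Big\{\pi\cdot h_1,\ \pi\cdot h_2+\alpha\sum_y p_{J_\pi}(y)\,V\big(J_\pi(\cdot\mid y)\big)\Big\}.$$

The three properties listed in the introduction are classical for this equation (Blackwell 1953, Smallwood and Sondik 1973, Lovejoy 1987).

## 3. The Robust Model

**Penalties.** Write $q\sim p$ if $q,p\in\mathcal D$ have the same support. We use the convention $\infty\cdot0=0$.

**Definition 1.** A *penalty* is a function $D(q\mid p)\in[0,\infty]$, defined for $q\sim p$, that is convex and lower semicontinuous in $q$ and satisfies $D(p\mid p)=0$. Its *certainty equivalent* for a payoff vector $x$ is

$$F(x,p)=\inf_{q\sim p}\{q\cdot x+D(q\mid p)\}.\tag{1}$$

No regularity in $p$ is assumed. If a convex penalty is defined for all $q\ll p$, restricting to $q\sim p$ leaves (1) unchanged, because $q$ can be replaced by $(1-\epsilon)q+\epsilon p$.

The map $x\mapsto F(x,p)$ is concave and nondecreasing, and it commutes with the addition of constants. It is therefore 1-Lipschitz in the supremum norm. It lies between $\min_{i:p_i>0}x_i$ and $p\cdot x$. By convex duality,

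$$D(q\mid p)=\sup_x\{F(x,p)-q\cdot x\}.\tag{2}$$

The basic example is $\theta\mathcal R$, where $\mathcal R(q\mid p)=\sum_iq_i\log(q_i/p_i)$ and $\theta\in[0,\infty]$. We call $D=\infty\cdot\mathcal R$ *no ambiguity* and $D=0$ *total ambiguity*. Their certainty equivalents are the mean and the minimum over the support. An *uncertainty-set model* is a penalty that equals $0$ on a closed convex set $\mathcal U(p)\ni p$ and $\infty$ elsewhere.

A penalty is *law invariant* if $F(x,p)$ depends only on the law of $x$ under $p$. Every penalty satisfying the data processing inequality has this property. Indeed, if $(x,p)$ and $(x',p')$ induce the same law, the kernel $i\mapsto p'(\cdot\mid x'=x_i)$ sends $p$ to $p'$ and preserves the payoff. Hence $F(x',p')\le F(x,p)$, and equality follows by symmetry.

**Positional and Transitional Ambiguity.** Nature distorts the posterior at cost $D_P$ and the law of the next signal at cost $D_T$. Let $F_P$ and $F_T$ be the certainty equivalents. The following assumption is in force throughout.

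**Assumption 1.** *The positional penalty $D_P$ is law invariant.*

Thus splitting a hidden state into two identical copies does not change the problem.

**Robust Dynamic Programming Equation.** For $U:\mathcal P\to\mathbb R$, put

$$\mathcal C_U(J)=F_T\big((U(J(\cdot\mid y)))_y,\ p_J\big).$$

The *robust value function* $W$ is the unique bounded solution of

$$W=\max\{H^1,H^2\},\quad H^1(\pi)=F_P(h_1,\pi),\quad H^2(\pi)=F_P(h_2,\pi)+\mathcal C_{\alpha W}(J_\pi).\tag{3}$$

The right side defines a monotone contraction of modulus $\alpha$, so value iteration from zero converges to $W$. The *robust stopping region* is $\Sigma=\{\pi:H^1(\pi)>H^2(\pi)\}$. For $D_P=\theta_P\mathcal R$ and $D_T=\theta_T\mathcal R$, equation (3) is (27)–(28) of Kim (2016).

## 4. Structure of the Robust Problem

We first define the weight of a penalty and use it to characterize convexity of $W$. We then treat the value of monitoring and the stopping region, and finally apply the results to standard models.

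### 4.1. The Weight of a Penalty

Below, $\beta=(\beta_0,\beta_1)$ and $\gamma=(\gamma_0,\gamma_1)$ range over strictly positive probability vectors.

**Definition 2.** A penalty $D$ satisfies the *mixing inequality* with constant $a\in[0,\infty]$ if

$$D(q\mid p)\le\sum_j\gamma_jD(q^j\mid p^j)+a\,\mathcal R(\gamma\mid\beta),\qquad q=\sum_j\gamma_jq^j,\quad p=\sum_j\beta_jp^j,\tag{4}$$

for all $\beta,\gamma$ and all pairs $q^j\sim p^j$, $j=0,1$. The *weight* $m(D)$ is the least finite such $a$, and is $\infty$ if there is none.

Think of $p$ as a mixture of two hidden scenarios. Nature can distort each scenario and can also change their probabilities from $\beta$ to $\gamma$. The weight bounds the price of the second operation. For $a=\infty$, (4) is joint convexity of $D$.

Similarly, call a real function $g$ on a convex set *$a$-convex* if

$$g\Big(\sum_j\beta_ju^j\Big)\le\sum_j\gamma_jg(u^j)+a\,\mathcal R(\gamma\mid\beta)\tag{5}$$

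for all $\beta,\gamma,u^0,u^1$. For $a=\infty$ this is convexity, and the condition strengthens as $a$ decreases. For $0<a<\infty$, the variational formula

$$\inf_{q\sim p}\{q\cdot x+a\mathcal R(q\mid p)\}=-a\log\sum_ip_ie^{-x_i/a}\tag{6}$$

(Dupuis and Ellis 1997) shows that (5) is equivalent to concavity of $e^{-g/a}$. Maxima, pointwise limits, and affine substitutions preserve (5). If $g$ is $a$-convex and $g'$ is $b$-convex, then $g+g'$ is $(a+b)$-convex and $\alpha g$ is $\alpha a$-convex.

In the notation of (4), let $\beta_{j|y}=\beta_jp^j_y/p_y$ and $\gamma_{j|y}=\gamma_jq^j_y/q_y$. Applying the chain rule to the pair $(j,y)$ in both orders gives

$$\mathcal R(q\mid p)+\sum_yq_y\mathcal R(\gamma_{\cdot|y}\mid\beta_{\cdot|y})=\mathcal R(\gamma\mid\beta)+\sum_j\gamma_j\mathcal R(q^j\mid p^j).\tag{7}$$

**Lemma 1.** *Let $D$ be a penalty with certainty equivalent $F$.*

*(a) $D$ satisfies (4) with constant $a$ if and only if $F(x,\cdot)$ is $a$-convex for every $x$.*

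*(b) If $m(D)<\infty$, then $D\le m(D)\mathcal R$.*

*(c) $m(\theta\mathcal R)=\theta$ for $0\le\theta<\infty$.*

**Proof.** (a) Add $q\cdot x=\sum_j\gamma_j\,q^j\cdot x$ to (4) and minimize over $q^0,q^1$. This gives $a$-convexity. Conversely, $a$-convexity and (1) bound $F(x,p)-q\cdot x$ by the right side of (4), and (2) applies.

(b) Let $a>m(D)$. The concave function $e^{-F(x,\cdot)/a}$ equals $e^{-x_i/a}$ at the point mass on $i$. By Jensen's inequality and (6), $F(x,p)\le q\cdot x+a\mathcal R(q\mid p)$. Apply (2) and let $a\downarrow m(D)$.

(c) Identity (7) gives $m(\theta\mathcal R)\le\theta$, and (b) gives the reverse inequality. □

**Example 1.** For $0<\rho<1$, the Rényi divergence is $\mathcal R_\rho=-(1-\rho)^{-1}\log S$, where $S(q,p)=\sum_iq_i^\rho p_i^{1-\rho}$. Hölder's inequality gives $S(q,p)\ge\sum_j\gamma_j(\beta_j/\gamma_j)^{1-\rho}S(q^j,p^j)$. Concavity of the logarithm then gives (4) with $a=1$. So there are penalties of finite weight that are not multiples of $\mathcal R$.

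### 4.2. Convexity of the Robust Value Function

**Theorem 1.** *Fix $\alpha\in(0,1)$ and penalties $D_P,D_T$, with $D_P$ law invariant. The robust value function is convex for every failing system if and only if one of the following holds.*

*(I) There is no transitional ambiguity, and $D_P$ is jointly convex.*

*(II) There are $\theta\in[0,\infty)$ and a penalty $\Delta$ such that*

$$D_T=\theta\mathcal R+\Delta,\qquad\alpha\big(m(D_P)+m(\Delta)\big)\le(1-\alpha)\theta.\tag{8}$$

*In case (II), $W$ is $(\theta/\alpha)$-convex, and*

$$\theta\mathcal R\le D_T\le\frac\theta\alpha\,\mathcal R,\qquad D_P\le\frac{(1-\alpha)\theta}{\alpha}\,\mathcal R.\tag{9}$$

The bounds (9) follow from (8) and Lemma 1(b). The rest of this subsection proves the other assertions, starting with sufficiency.

**Lemma 2.** *Under (II), if $U$ is $\theta$-convex, then $\mathcal C_U$ is $(\theta+m(\Delta))$-convex in $J$. Under (I), if $U$ is convex, then so is $\mathcal C_U$.*

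**Proof.** Assume (II). Let $J=\sum_j\beta_jJ^j$, with signal marginals $p$ and $p^j$. Fix $\gamma$ and $q^j\sim p^j$, and put $q=\sum_j\gamma_jq^j$. Bayes' rule gives $J(\cdot\mid y)=\sum_j\beta_{j|y}J^j(\cdot\mid y)$, so

$$U(J(\cdot\mid y))\le\sum_j\gamma_{j|y}U(J^j(\cdot\mid y))+\theta\mathcal R(\gamma_{\cdot|y}\mid\beta_{\cdot|y}).$$

If $y$ is possible in only one scenario, this is an equality. Average with weights $q_y$ and add $D_T(q\mid p)$. Using (7) for $\theta\mathcal R$ and (4) for $\Delta$, we get

$$\mathcal C_U(J)\le\sum_j\gamma_j\Big[\sum_yq^j_yU(J^j(\cdot\mid y))+D_T(q^j\mid p^j)\Big]+(\theta+m(\Delta))\mathcal R(\gamma\mid\beta).$$

Now minimize over $q^0,q^1$. Under (I), use the same argument with $\gamma=\beta$ and $q^j=p^j$, so that every penalty term vanishes. □

**Proof of sufficiency in Theorem 1.** Condition (8) says that $m(D_P)+\theta+m(\Delta)\le\theta/\alpha$. If a value iterate $W_n$ is $(\theta/\alpha)$-convex, then $\alpha W_n$ is $\theta$-convex. By Lemmas 1 and 2, both terms in the maximum defining $W_{n+1}$ are $(\theta/\alpha)$-convex. Induction from $W_0=0$ and passage to the limit show that $W$ and $H^2$ are $(\theta/\alpha)$-convex. Under (I), the same induction works with ordinary convexity. □

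This argument applies unchanged to any discounted partially observable problem with finitely many states, signals, and actions.

For necessity, we identify the flattest shape that a value function can take. We then offer that shape to nature as a continuation value, in every direction.

**Definition 3.** Let $I$ be a compact interval. A *test curve of depth $0$* is a function $w(\lambda)=F_P(x,r(\lambda))$, where $r:I\to\mathcal D$ is affine. A *test curve of depth $n+1$* is a function

$$w(\lambda)=F_P(x,r(\lambda))+F_T\Big(\Big(\alpha\,w_y\Big(\frac{s_y(\lambda)}{p_y(\lambda)}\Big)\Big)_y,\ p(\lambda)\Big).\tag{10}$$

Here $r,p:I\to\mathcal D$ are affine, the $s_y$ are affine with $0\le s_y\le p_y$, and the $w_y$ are test curves of depth $n$ on $[0,1]$. We call $x$ the *current payoff* of $w$.

Test curves of each depth are closed under addition of constants and under affine substitutions in $\lambda$.

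**Lemma 3.** *For every test curve $w$ there are a failing system, an affine family of posteriors $\pi(\lambda)$, and a constant $c$ such that $W(\pi(\lambda))=w(\lambda)+c$.*

Appendix A contains the construction.

For $t\ge0$, call a function $g$ on an interval *$t$-flat* if there are an interior point $\lambda_0$ and a number $k$ such that

$$g(\lambda_0+kh)\le g(\lambda_0)-t\log(1+h)\quad\text{for all $h$ near }0.\tag{11}$$

**Lemma 4.** *Let $g$ be a real function on a compact interval.*

*(a) If $g$ is upper semicontinuous and not convex, there are an interior point $\lambda_0$, a number $c$, and $\epsilon>0$ such that $g(\lambda_0+h)\le g(\lambda_0)+ch-\epsilon h^2$ for $h$ near $0$.*

*(b) If $0<t<\infty$ and $g$ is convex but not $t$-convex, then $g$ is $t$-flat.*

**Proof.** (a) On some subinterval $[u,v]$, the function $g$ exceeds its chord $\ell$ at some point. For small $\epsilon>0$, the function $g(\lambda)-\ell(\lambda)-\epsilon(\lambda-u)(v-\lambda)$ has a positive maximum on $[u,v]$. Any maximizer is interior and has the stated property.

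(b) A finite convex function on a compact interval is upper semicontinuous. Apply (a) to $-e^{-g/t}$. With $e_0=e^{-g(\lambda_0)/t}$, we obtain $e^{-g(\lambda_0+h)/t}\ge e_0-ch+\epsilon h^2$. We have $c\ne0$, since a convex function has no strict interior local maximum. Then (11) holds with $k=-e_0/c$. □

By Lemma 3, the next result completes the proof of Theorem 1.

**Proposition 1.** *If every test curve is convex, then (I) or (II) holds.*

**Proof.** Curves of depth $0$ show that $F_P(x,\cdot)$ is convex, so $D_P$ is jointly convex. The restriction of $F_T(x,\cdot)$ to a segment is also a test curve: take zero current payoff and constant $w_y=x_y/\alpha$ in (10). Hence $F_T(x,\cdot)$ is convex.

Let $\Theta$ be the set of $t\ge0$ for which some test curve is $t$-flat. It contains $0$. Put $t^*=\sup\Theta$.

If $t^*=0$, Lemma 4(b) shows that every test curve is $t$-convex for all $t>0$. Then both weights vanish, and (II) holds with $\theta=0$ and $\Delta=D_T$.

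Assume from now on that $t^*>0$. For $\theta>0$, define

$$G_\theta(p,z)=F_T\big((\theta\log(p_y/z_y))_y,\ p\big).$$

Its domain is the convex set of pairs in which $p\in\mathcal D$ and $z$ is a nonnegative vector with the same support as $p$. In Steps 1–3, fix a positive $t\in\Theta$ and a segment $(p(\lambda),z(\lambda))$, $0\le\lambda\le1$, in this domain. Write $g(\lambda)=G_{\alpha t}(p(\lambda),z(\lambda))$.

*Step 1. Near each $\lambda_0\in(0,1)$ there is a test curve $v$ with zero current payoff such that $v\le g$ and $v(\lambda_0)=g(\lambda_0)$.*

Take a test curve $w$ on $[0,1]$ that satisfies (11) at a point $\lambda_*$ with a number $k$. For $y$ in the support of $p(\lambda_0)$, define $\eta_y$ and $s_y$ by

$$1+\eta_y(\lambda)=\frac{z_y(\lambda)/p_y(\lambda)}{z_y(\lambda_0)/p_y(\lambda_0)},\qquad s_y(\lambda)=p_y(\lambda)\big(\lambda_*+k\eta_y(\lambda)\big).$$

The product $p_y\eta_y$ is affine, and hence so is $s_y$. Since $\eta_y(\lambda_0)=0$, we have $0\le s_y\le p_y$ near $\lambda_0$. Put

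$$w_y=w-w(\lambda_*)+t\log\frac{p_y(\lambda_0)}{z_y(\lambda_0)}.$$

By (11), for $\lambda$ near $\lambda_0$,

$$\alpha\,w_y\Big(\frac{s_y(\lambda)}{p_y(\lambda)}\Big)\le\alpha t\log\frac{p_y(\lambda)}{z_y(\lambda)},$$

with equality at $\lambda_0$. Let $v$ be the curve (10) with these data and $x=0$. Monotonicity of $F_T$ proves the claim.

*Step 2. The function $G_{\alpha t}$ is convex.*

Each ratio $p_y(\lambda)/z_y(\lambda)$ extends to a positive continuous function on $[0,1]$. Indeed, if both terms vanish at an endpoint, the ratio is constant. Since $F_T$ is Lipschitz in $x$ and convex in $p$, the function $g$ is upper semicontinuous.

If $g$ were not convex, Lemma 4(a) would give a point $\lambda_0$ with $g(\lambda_0+h)+g(\lambda_0-h)<2g(\lambda_0)$ for small $h\ne0$. The curve $v$ of Step 1 would satisfy the same inequality, contradicting its convexity.

*Step 3. We have $m(D_P)\le t^*$. If $t^*<\infty$, then $G_{\alpha t}$ is $(t^*-m(D_P))$-convex.*

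We first show that if a test curve $v$ with zero current payoff is $b$-flat, then

$$b+m(D_P)\le t^*.\tag{12}$$

This is immediate if $m(D_P)=0$. Otherwise let $0<a<m(D_P)$. By Lemmas 1(a) and 4(b), some curve $F_P(x,r(\lambda))$ is $a$-flat, say with data $(\lambda_1,k_1)$. Let $(\lambda_0,k_0)$ be the data for $v$. On a small interval around $0$,

$$h\mapsto F_P\big(x,r(\lambda_1+k_1h)\big)+v(\lambda_0+k_0h)$$

is a test curve, and it is $(a+b)$-flat. Letting $a\uparrow m(D_P)$ proves (12). The choice $v=0$, $b=0$ gives $m(D_P)\le t^*$.

Now suppose $t^*<\infty$ and $t^*-m(D_P)<b<\infty$. If $g$ were not $b$-convex, it would be $b$-flat by Step 2 and Lemma 4(b). The curve $v$ that Step 1 supplies at the same point would also be $b$-flat, contradicting (12). Let $b\downarrow t^*-m(D_P)$.

*Step 4. If $\theta>0$ and $G_\theta$ is $b$-convex for some $b\in[0,\infty]$, then $b\ge\theta$, and $\Delta=D_T-\theta\mathcal R$ is a penalty satisfying (4) with constant $b-\theta$.*

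Take $\beta,\gamma,q^j,p^j,q,p$ as in (4), with $\gamma=\beta$ if $b=\infty$. Given $x$, define on the support of $p$

$$z_y=p_ye^{-x_y/\theta},\qquad z^j_y=\frac{\gamma_j}{\beta_j}\,\frac{q^j_y}{q_y}\,z_y.$$

Then $z^j$ has the same support as $p^j$, $\sum_j\beta_jz^j=z$, and $G_\theta(p,z)=F_T(x,p)$. On the support of $p^j$,

$$\theta\log\frac{p^j_y}{z^j_y}=x_y+\theta\log\frac{q_y}{p_y}-\theta\log\frac{q^j_y}{p^j_y}-\theta\log\frac{\gamma_j}{\beta_j}.$$

Apply (5) to $G_\theta$, and bound $G_\theta(p^j,z^j)$ by inserting $q^j$ in (1). The result is

$$F_T(x,p)-q\cdot x-\theta\mathcal R(q\mid p)\le\sum_j\gamma_j\Delta(q^j\mid p^j)+(b-\theta)\mathcal R(\gamma\mid\beta).$$

By (2), the supremum of the left side over $x$ is $\Delta(q\mid p)$. This proves (4). For finite $b$, taking all four distributions equal and $\gamma\ne\beta$ shows that $b\ge\theta$.

The case $\gamma=\beta$ shows that $\Delta$ is convex. It is lower semicontinuous in $q$ and vanishes at $q=p$. It is nonnegative because, as $h\downarrow0$,

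$$\Delta(q\mid p)\ge\frac{\Delta(p+h(q-p)\mid p)}{h}\ge-\frac{\theta\,\mathcal R(p+h(q-p)\mid p)}{h}\longrightarrow0.$$

*Step 5. Conclusion.*

If $t^*=\infty$, Steps 2 and 4 give $D_T\ge\theta\mathcal R$ for arbitrarily large $\theta$. Hence (I) holds.

If $t^*<\infty$, let $t\to t^*$ within $\Theta$ and put $\theta=\alpha t^*$. Since $G_{\alpha t}\to G_\theta$ pointwise, Step 3 shows that $G_\theta$ is $(t^*-m(D_P))$-convex. Step 4 gives $D_T=\theta\mathcal R+\Delta$ with

$$m(D_P)+m(\Delta)\le t^*-\theta=\frac{1-\alpha}{\alpha}\,\theta.$$

This is (II). □

**Remark 1.** Case (II) is strictly larger than the entropic family. By Example 1, it contains $D_P=\kappa\mathcal R_\rho$ and $D_T=\theta\mathcal R+\kappa'\mathcal R_\rho$ for all $\kappa,\kappa'\ge0$ with $\alpha(\kappa+\kappa')\le(1-\alpha)\theta$.

### 4.3. The Value of Monitoring and the Stopping Region

A *garbling* of the sensor replaces every $f_i$ by $f_iM$, where $M$ is a stochastic matrix with finitely supported rows. A model in which garbling raises $W$ advises the operator to pay for a worse sensor. The next result identifies the law-invariant models that never give such advice.

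**Theorem 2.** *Suppose both penalties are law invariant. Then (I) or (II) holds if and only if no garbling of the sensor of any failing system increases the robust value at any posterior.*

The proof is in Appendix B.

Under (I) or (II), the function $H^2$ is convex. Therefore $\Sigma$ is convex whenever the maintenance cost does not depend on the state. With state-dependent costs, only two models have this property.

**Theorem 3.** *Suppose $D_P$ is law invariant. The region $\Sigma$ is convex for every failing system if and only if $D_P=D_T=\infty\cdot\mathcal R$ or $D_P=D_T=0$.*

The proof is in Appendix C.

### 4.4. Application to Standard Ambiguity Models

We begin with the constraint approach.

**Corollary 1.** *Under Assumption 1, suppose $W$ is convex for every failing system and transitional ambiguity is present. If $D_T$ is an uncertainty-set model, then $D_T=D_P=0$. If $D_P$ is an uncertainty-set model, then $D_P=0$.*

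**Proof.** Case (II) holds, so both penalties are finite by (9). An uncertainty-set penalty that is finite everywhere is zero. If $D_T=0$, then (9) gives $\theta=0$ and hence $D_P=0$. □

Thus nontrivial intervals, ellipsoids, and likelihood balls for the signal law all destroy convexity in some system, as does iterated conditional value-at-risk. This holds however small their positive radius, and it includes relative entropy balls.

Finite positive multiples of total variation or of a transport distance also fail as transitional penalties. They are bounded on the laws carried by a fixed pair of signals, whereas $\mathcal R$ is not, so (9) would force $D_T=0$.

**Corollary 2.** *Suppose a fixed $D_T$ makes $W$ convex for every failing system along a sequence of discount factors tending to one. The law-invariant positional penalty may vary along the sequence. Then $D_T=\theta\mathcal R$ for some $\theta\in[0,\infty]$.*

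**Proof.** Unless $D_T=\infty\cdot\mathcal R$, the bounds (9) hold along the sequence. Any two values $u,u'$ of $D_T/\mathcal R$ at pairs $q\ne p$ are then finite and satisfy $\alpha u\le u'$. Let $\alpha\to1$. □

A *$\varphi$-divergence* is a penalty $\sum_ip_i\varphi(q_i/p_i)$, where $\varphi:(0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\varphi(1)=0$. Such penalties are law invariant. Many of them satisfy the bounds (9), so one might expect small perturbations of relative entropy to be allowed. Within this class they are not, at any discount factor.

**Theorem 4.** *A $\varphi$-divergence has finite weight if and only if it is a finite nonnegative multiple of $\mathcal R$. Consequently, if $D_P$ and $D_T$ are $\varphi$-divergences, possibly with different generators, and transitional ambiguity is present, then $W$ is convex for every failing system if and only if*

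$$D_P=\theta_P\mathcal R,\qquad D_T=\theta_T\mathcal R,\qquad 0\le\alpha\theta_P\le(1-\alpha)\theta_T<\infty.$$

The proof is in Appendix D.

**Remark 2.** Theorem 3 of Kim (2016) asserts convexity for all positive $\theta_P,\theta_T$. After its equation (40), that proof bounds an exponential from above by convexity and then applies the decreasing map $-\theta_T\log$. This reverses the required inequality.

For a direct counterexample with $\theta_P=\infty$, use (10) with zero current payoff, $p(\lambda)=(\frac12,\frac12)$, $s_y(\lambda)=\lambda/2$, and continuation curves $\lambda$ and $-\lambda$. The resulting test curve is $-\theta_T\log\cosh(\alpha\lambda/\theta_T)$, which is strictly concave. Proposition 3 of that paper, on convexity of $\Sigma$ when $\theta_P=\infty$, fails for general $N$ by our Theorem 3.

## 5. Conclusions

We determined which penalties keep the robust value function convex across all failing systems with finite signal alphabets, assuming nominal Bayesian updating and a law-invariant positional penalty. Whenever transitional ambiguity is present, its penalty must be a multiple of relative entropy plus a remainder, and discounting supplies the only room for that remainder and for a nonzero positional penalty. This gives a structural reason to prefer entropy penalties to uncertainty sets and to other divergences. For law-invariant models, it is also the exact condition under which monitoring information cannot have negative value.

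Convex stopping regions cannot be guaranteed at any intermediate level of ambiguity. General results of that kind must therefore restrict the systems or their costs, or change the way beliefs are updated. The classification for a fixed number of hidden states is not addressed here.

## Appendix A. Proof of Lemma 3

Let $w$ have depth $n$ and domain $[0,1]$. Unfolding (10) gives a finite tree with all leaves at depth $n$. Each node $v$ carries a curve $w^v$ and data $x^v,r^v$. An internal node also carries $p^v,s^v$, and has a child $vy$ for each possible signal $y$.

The hidden states are the triples $(v,j,i)$, with $j\in\{0,1\}$ and $i$ in the support of $r^v(j)$, together with an initial state $1$ and a failure state $N$. For internal $v$, the chain moves from $(v,j,i)$ to

- $(vy,1,i')$ with probability $s^v_y(j)\,r^{vy}_{i'}(1)$;
- $(vy,0,i')$ with probability $\big(p^v_y(j)-s^v_y(j)\big)\,r^{vy}_{i'}(0)$.

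All other states move to $N$. States at node $vy$ emit signal $y$, and the remaining states emit an arbitrary fixed signal.

Let $\pi^v(\lambda)$ assign mass $(1-\lambda)r^v_i(0)$ to $(v,0,i)$ and mass $\lambda r^v_i(1)$ to $(v,1,i)$. Under this posterior, $i$ has law $r^v(\lambda)$. If $v$ is internal, the next signal has law $p^v(\lambda)$, and the posterior after $y$ is $\pi^{vy}\big(s^v_y(\lambda)/p^v_y(\lambda)\big)$.

Choose $K>L>\max|x^v_i|$, the maximum being over the states just defined. Assign the following payoffs.

| State | $h_1$ | $h_2$ |
|---|---|---|
| $1$ | $-3K$ | $2L(n+1)$ |
| $(v,j,i)$, with $v$ at depth $d<n$ | $-3K$ | $x^v_i+2L(n-d)$ |
| $(v,j,i)$, with $v$ a leaf | $x^v_i-K$ | $-3K$ |
| $N$ | $-3K$ | $-3K$ |

Number the triples by increasing depth, and within each depth by nonincreasing $h_2$. All requirements of Section 2 then hold.

The value at failure is $-3K$. At a leaf, $H^1>-2K>H^2$, so stopping is optimal. At an internal node $h_2>0$, and backward induction gives $H^2>-2K>H^1$, so continuing is optimal. By Assumption 1, recursion (3) reduces to (10) up to constants. For $v$ at depth $d$,

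$$W(\pi^v(\lambda))=w^v(\lambda)+c_d,\qquad c_n=-K,\qquad c_d=2L(n-d)+\alpha c_{d+1}.$$

Taking $v$ to be the root proves the lemma. □

Appendix C uses the following variant. If $n\ge1$, then $c_0\to-\infty$ as $K\to\infty$. Given any numbers $\xi(j,i)$, we may therefore take $K$ large and reset $h_1$ at the root states to $c_0+\xi(j,i)<0$. The root is never revisited, so

$$H^1(\pi(\lambda))-H^2(\pi(\lambda))=F_P(\xi,\pi(\lambda))-w(\lambda).\tag{A1}$$

## Appendix B. Proof of Theorem 2

Assume (I) or (II), and let $W$ be the value with the original sensor. By Lemma 2, $\mathcal C=\mathcal C_{\alpha W}$ is convex in $J$. By law invariance of $D_T$, it depends only on the law of the next posterior.

Let $J'$ be obtained from $J$ by exchanging two signal labels. Then $\mathcal C(J')=\mathcal C(J)$. The average $(J+J')/2$ induces the same law of the posterior as merging the two signals. Hence merging two signals cannot increase $\mathcal C$.

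Any garbling can be performed by appending the garbled signal to the original signal and then merging finitely many times. Appending does not change the law of the posterior. Therefore the dynamic programming operator of the garbled system maps $W$ to a function no larger than $W$. Iterating this monotone contraction shows that its fixed point is at most $W$.

Conversely, suppose garbling never increases the value. Let $w$ be a test curve on $[0,1]$, and let $\bar\lambda=\beta_0\lambda_0+\beta_1\lambda_1$. Build the system of Appendix A for a tree whose root has zero current payoff and two children, each carrying a copy of $w$. Child $k$ is reached with probability $\beta_k$ and with posterior parameter $\lambda_k$. Use two signal labels that occur nowhere else in the system, and let the garbling merge only those labels.

After garbling, the two subtrees have identical payoffs, transitions, and signals. By Assumption 1 and backward induction, the value after the merged signal is $w(\bar\lambda)+c_1$. Continuing is optimal at the root in both systems. Comparing their values there gives

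$$\alpha w(\bar\lambda)\le F_T\big((\alpha w(\lambda_k))_k,\beta\big)\le\alpha\sum_k\beta_kw(\lambda_k).$$

Thus every test curve is convex, and Proposition 1 applies. □

## Appendix C. Proof of Theorem 3

With no ambiguity, $H^1$ is affine and $H^2$ is convex, so $\Sigma$ is convex. With total ambiguity, (II) holds with $\theta=0$, so $H^2$ is $0$-convex. At any strict mixture $\pi$ of $\pi^0,\pi^1\in\Sigma$,

$$H^2(\pi)\le\min_jH^2(\pi^j)<\min_jH^1(\pi^j)=H^1(\pi).$$

So $\Sigma$ is again convex.

Conversely, suppose $\Sigma$ is always convex. Let $w$ be a test curve on $[0,1]$. We may assume it has positive depth, by adding a zero continuation if needed. Apply (A1) with $\xi(j,i)=w(j)+\epsilon$, where $\epsilon>0$. Both endpoints of the segment $\pi(\cdot)$ lie in $\Sigma$, so the whole segment does. Letting $\epsilon\downarrow0$ gives

$$w(\lambda)\le F_P\big((w(0),w(1)),(1-\lambda,\lambda)\big).\tag{C1}$$

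The right side is at most the chord of $w$. Restrictions to subintervals are also test curves, so all test curves are convex. By Proposition 1, (I) or (II) holds.

For $x\in\mathbb R^2$, the function $(1+\alpha)F_P(x,(1-\lambda,\lambda))$ is a test curve with a single signal. Hence (C1) gives $(1+\alpha)F_P(x,\beta)\le F_P((1+\alpha)x,\beta)$ for all $x$ and $\beta$. By concavity, $u\mapsto F_P(ux,\beta)/u$ is nonincreasing on $(0,\infty)$. Together these facts show that it is constant. Therefore, for $x_0\le x_1$,

$$F_P\big((x_0,x_1),(1-\lambda,\lambda)\big)=x_0+(x_1-x_0)\psi(\lambda),$$

where $\psi(\lambda)=F_P((0,1),(1-\lambda,\lambda))$. The test curve $\psi$ is convex and satisfies $0\le\psi(\lambda)\le\lambda$, so it is nondecreasing. There are two cases.

*Case 1: $\psi=0$ on $[0,1)$.* Then (C1) says that $w(\lambda)\le\min\{w(0),w(1)\}$ for $0<\lambda<1$. So $F_P(x,\cdot)$ and $F_T(x,\cdot)$ are $0$-convex, and Lemma 1 gives $D_P=D_T=0$.

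*Case 2: $\psi$ is positive somewhere in $(0,1)$.* Then $\psi$ has a finite positive right derivative at some $u\in(0,1)$. Applying (C1) to $\lambda\mapsto\psi(u+\lambda h)$ gives

$$\psi(u+\lambda h)-\psi(u)\le\psi(\lambda)\big(\psi(u+h)-\psi(u)\big).$$

Divide by $h$ and let $h\downarrow0$. We obtain $\lambda\le\psi(\lambda)$, so $\psi(\lambda)=\lambda$. This function is not $a$-convex for any finite $a$. Hence $m(D_P)=\infty$, (II) fails, and there is no transitional ambiguity.

Now let $g(\lambda)=F_P(x,r(\lambda))$ be any curve of depth $0$ on $[0,1]$. Since $F_T$ is the mean, the chord $w$ of $g$ is a test curve of depth $1$ with zero current payoff and the same family $r$. Applying (A1) with $\xi(j,i)=x_i+\epsilon$, as above, gives $g\ge w$. Thus $F_P(x,\cdot)$ is concave, and so $F_P(x,p)\ge p\cdot x$. The reverse inequality always holds. By (2), there is no positional ambiguity either. □

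## Appendix D. Proof of Theorem 4

Finite multiples of $\mathcal R$ have finite weight by Lemma 1(c). Conversely, let $D$ be a $\varphi$-divergence with $a=m(D)<\infty$. By Lemma 1(b), $\varphi$ is finite on $(0,\infty)$.

Take any $q^1\sim p^1$, and put

$$L_i=q^1_i/p^1_i,\qquad\Phi(u)=\sum_ip^1_i\varphi(uL_i),\quad u>0.$$

Apply (4) with $\beta_1=\epsilon$, $\gamma_1=\epsilon u$, and $q^0=p^0$ a point mass outside the support of $p^1$. Since $\varphi\ge0$,

$$\epsilon\,\Phi(u)\le\epsilon u\,\Phi(1)+a\mathcal R(\gamma\mid\beta).$$

Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives

$$\Phi(u)\le u\Phi(1)+a(u\log u-u+1).$$

The convex function $\Phi$ is thus touched from above at $u=1$ by a smooth function. It is therefore differentiable there, with $\Phi'(1)=\Phi(1)$. Each of its convex summands must also be differentiable there. Every positive number occurs as a likelihood ratio, so $\varphi$ is differentiable on $(0,\infty)$.

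With $\chi(l)=l\varphi'(l)-\varphi(l)$, the identity $\Phi'(1)=\Phi(1)$ reads $\sum_ip^1_i\chi(L_i)=0$. Taking $L\equiv1$ gives $\chi(1)=0$. Taking $L$ with two values $l<1<l'$ and mean one gives

$$\frac{\chi(l)}{l-1}=\frac{\chi(l')}{l'-1}.$$

Hence $\chi(l)=c(l-1)$ for a constant $c$. Integrating $(\varphi(l)/l)'=\chi(l)/l^2$ from $1$ yields $\varphi(l)=c(l\log l-l+1)$. Since $\varphi\ge0$, we have $c\ge0$, and $D=c\mathcal R$.

For the second assertion, convexity of every $W$ implies (II). Then $m(D_P)$ is finite, and so is $m(D_T)\le\theta+m(\Delta)$. Thus $D_P=\theta_P\mathcal R$, $D_T=\theta_T\mathcal R$, and $\Delta=(\theta_T-\theta)\mathcal R$ with $\theta\le\theta_T$. By Lemma 1(c), (8) becomes $\alpha(\theta_P+\theta_T)\le\theta$, which implies $\alpha\theta_P\le(1-\alpha)\theta_T$. Conversely, this last inequality gives (II) with $\theta=\theta_T$ and $\Delta=0$. □
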